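\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}

\title{The exact length threshold for universal classification of sources with vanishing memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sequences of length $N$ are drawn from unknown stationary sources with vanishing memory. Every letter has conditional probability at least $\delta$ given all the others, and typical $\ell$-blocks have probability at least $2^{-R\ell}$. A universal classifier must tell equal sources from sources whose normalized $\ell$-th order divergence is at least $\Delta$, simultaneously over a family of mutually separated sources.

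Ziv, building on Wyner and Ziv (1996), placed the critical length at $2^{R\ell}$, with a converse that requires $\delta\to0$. We show that for every fixed $\delta$ the critical length is exponentially smaller, and we determine its exponent. The length is $N_0=2^{(R-H_\delta)\ell}$, where $H_\delta$ is the least entropy of a letter whose probabilities are all at least $\delta$. This holds for all $\Delta$ up to an explicit level, which tends to infinity as $\delta\to0$.

For $N\le N_0^{1-\eps}$ every classifier fails with probability doubly exponentially close to one. For $N\ge N_0^{1+\eps}$ a single universal classifier has doubly exponentially small error. The classifier rests on a structural result: every block law in the class is close, in Ornstein's distance, to a mixture of about $N_0$ laws, each described by polynomially many bits.

\medskip\noindent{\bf Index terms:} universal classification, positive transitions, strong converse, metric entropy.
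\end{abstract}

\section{Introduction, notations and definitions}

A {\bf classifier} receives an $N$-sequence from each of two unknown sources, $P$ and $Q$, and has to report whether the sources coincide or are far apart. We ask how large $N$ must be when ``far apart'' refers to blocks of a large length $\ell$.

The setting is that of Ziv \cite{Z}, which goes back to \cite{WZ}. The alphabet is $\bfA=\{0,\dots,A-1\}$, $A\ge2$, with addition modulo $A$. We write $X_i^j=(X_i,\dots,X_j)$, and $P^n$ is the law of $X_1^n$ under $P$. The symbol $\log$ has base 2 and $\ln$ has base $e$.

Fix $0<\delta<1/A$ throughout. Given $\alpha,R>0$, $\beta>1$ and positive integers $k_0,\ell$, the class $M=M_{k_0,\alpha,\beta,\delta,\ell,R}$ consists of the stationary ergodic laws $P$ on $\bfA^{\mathbb Z}$ with three properties.
\begin{itemize}
\item[A)] Positive transitions: $P(X_0=a\mid X_j,\ j\ne0)\ge\delta$ almost surely, for each $a\in\bfA$.
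\item[B)] Strong mixing: for all events $E\in\sigma(X_{-\infty}^0)$ and $E'\in\sigma(X_{k_0}^\infty)$,
\[
\beta^{-1}P(E)P(E')\le P(E\cap E')\le\beta P(E)P(E').
\]
\item[C)] Rate at most $R$: $P^n\{x:P^n(x)\le2^{-nR}\}\le\alpha$ for all $n\ge\ell$.
\end{itemize}
In \cite{Z}, property C has a second clause, with $1/n$ in place of $\alpha$ for large $n$. The sources in our converse satisfy it for all $n\ge\ell$, and our classifier does not need it.

Let $h(t)=-t\log t-(1-t)\log(1-t)+t\log(A-1)$. This function increases from $0$ to $\log A$ on $[0,1-1/A]$. Put
\[
\tau_0=(A-1)\delta,\qquad H_\delta=h(\tau_0),\qquad L=\log\frac{1-\tau_0}{\delta},\qquad\kappa=\ln\frac1\delta .
\]
Thus $H_\delta$ is the entropy of $w=(1-\tau_0,\delta,\dots,\delta)$. A probability vector with all entries at least $\delta$ is a mixture of cyclic shifts of $w$, so its entropy is at least $H_\delta$.

For $x\in\bfA^n$, let $x_{-i}$ denote $x$ without its $i$-th letter. Let $\cP_n$ be the set of positive laws $P$ on $\bfA^n$ with $P(x_i\mid x_{-i})\ge\delta$ for all $x$ and $i$. Property A implies $P^n\in\cP_n$. If $P\in\cP_n$, then $P(x)\ge\delta^n$ and
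\begin{equation}\label{lip}
|\log P(x)-\log P(y)|\le L\,d(x,y),
\end{equation}
where $d$ is the Hamming distance.

Ornstein's distance $\bar d(\mu,\nu)$ between laws on $\bfA^n$ is the minimum of $\E d(X,Y)/n$ over their couplings. It is a jointly convex metric, bounded by the total variation distance $\TV$. Write $\mu\phi$ for the mean of $\phi$ under $\mu$. By Kantorovich duality, $\bar d(\mu,\nu)$ is the maximum of $\mu\phi-\nu\phi$ over all {\it test functions}, that is, all $\phi:\bfA^n\to[0,1]$ with $|\phi(x)-\phi(y)|\le d(x,y)/n$.

\section{The normalized KL fidelity function and the classification error}

The fidelity function is
\[
D_n(Q\|P)=\frac1n\sum_{x\in\bfA^n}Q^n(x)\log\frac{Q^n(x)}{P^n(x)} .
\]
We reserve $\KL(\cdot\|\cdot)$ for the unnormalized divergence in natural units, so that Pinsker's inequality reads $\TV\le\sqrt{\KL/2}$.

A classifier is a map $f_c:\bfA^N\times\bfA^N\to\{0,1\}$, where $0$ stands for ``equal''. It is universal if it depends only on $N$, on the fidelity criterion $\Delta$ and on the parameters of $M$. A finite family $\hat M=\{P_j\}\subset M$ is {\it $\Delta$-separated} if $D_\ell(P_j\|P_i)\ge\Delta$ whenever $i\neq j$. These are the families for which \cite{Z} proves its converse and states its fixed-length guarantee.

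Let $\bX$ be drawn from $P_i^N$ and, for each $j$, let $\bY_j$ be drawn from $P_j^N$, all independently. The classification error on a $\Delta$-separated family is
\begin{equation}\label{err}
\lambda_N(\hat M,f_c)=\max_i\Pr\big[f_c(\bX,\bY_i)=1,\ \text{or}\ f_c(\bX,\bY_j)=0\text{ for some }j\ne i\big].
\end{equation}
This is \cite[Eqs.~(2), (3)]{Z}, with the joint law made explicit. As there, the union over $j$ is inside the probability.

Theorem 1 of \cite{Z} says that, for given $\eps$ and $\Delta$, if $\delta$ is small enough and $\ell$ is large, then some family defeats every classifier with $N\le2^{(R-\eps)\ell}$. (The error value 1 stated there must be understood as a limit, because all sequences have positive probability.) The classifiers of \cite{Z} use $N\ge2^{(R+\eps)\ell}$. The exponent $R$ also governs classification with finite memory in \cite{WZ}; see also \cite{Z07}. These bounds meet only in the limit $\delta\to0$.

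We find the exponent for every $\delta$. For $0<\rho<\log A-H_\delta$, define
\begin{equation}\label{Drho}
\Delta^*(\rho)=L\,(\tau-\tau_0),\qquad\text{where }\tau\in(\tau_0,1-1/A)\text{ solves }h(\tau)=\log A-\rho .
\end{equation}
The function $\Delta^*$ is positive, continuous and strictly decreasing. For fixed $\rho$ it tends to infinity as $\delta\to0$. Our main result, Theorem 3, is that for $H_\delta<R<\log A$ and $\Delta\le\Delta^*(R-H_\delta)$ the minimax error passes from one to zero at
\[
N_0=2^{(R-H_\delta)\ell}.
\]
For example, if $A=2$, $\delta=0.11$, $R=0.6$ and $\Delta\le0.6$, the exponent is about $0.1$ rather than $0.6$. The converse, Theorem 1, contains that of \cite{Z}. It needs only a memory $k_0$ of order $\ell$, whereas the sources of \cite{Z} repeat one vector over at least $\ell^2$ letters. Proposition 1 shows that order $\ell$ is necessary. The direct part, Theorem 2, is the harder half.

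Methods that only count occurrences of blocks give larger exponents. Empirical block distributions become accurate at the exponent given by the entropy \cite{OW,MS}. For independent samples from laws on $k$ points, at a constant separation in total variation, the optimal two-sample test with error $e^{-s}$, $s\ge1$, uses $\Theta(k^{2/3}s^{1/3}+s)$ samples \cite{CDVV,DGKPP}. Taking $k=2^{R\ell}$, and $s=N_0$ as a union bound in (\ref{err}) requires, gives the exponent $R-H_\delta/3$. For a single pair of sources and constant error, the same test gives $2R/3$. Our converse does not concern that weaker requirement. Our classifier does meet it, and improves on $2R/3$ when $H_\delta>R/3$.

If every source were the output of a channel that adds i.i.d.\ noise of law $w$, the exponent $R-H_\delta$ would be expected from the theory of identification and resolvability \cite{AD,HV}. Property A is much weaker than this. For instance, take independent pairs of uniform bits, with the two bits of a pair differing with probability $\delta$. This law lies in $\cP_n$. It is bounded away in $\bar d$ from every such output, since two output bits differ with probability at least $2\delta(1-\delta)$. We therefore construct a separate channel for each source, and show that its rows have short descriptions.

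The closest structural results that we know are Austin's decompositions in terms of dual total correlation, a quantity that is at most about $(R-H_\delta)\ell$ on our class. They either require that quantity to be small compared with $\ell$ \cite{A2}, or lose a constant factor in the exponent \cite{A1}. For smooth densities on $\mathbb R^n$, Baliga \cite{B} obtains learning bounds from low-degree moments under a covariance condition. Without that condition he proves an exponential lower bound, whose exponent is left undetermined.

\section{Statement of results}

We begin with the converse.

\begin{theorem}
Let $H_\delta<R\le\log A$, $0<\rho<R-H_\delta$ and $0<\Delta<\Delta^*(\rho)$. There is a constant $C$ with the following property. For all $\alpha>0$ and $\beta>1$, all sufficiently large $\ell$ and all $k_0\ge C\ell$, the class $M$ contains a $\Delta$-separated family $\hat M$ with $\log|\hat M|\ge2^{\rho\ell}$. For every $N$ and every classifier,
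\begin{equation}\label{conv}
\lambda_N(\hat M,f_c)\ge1-A^N2^{-2^{\rho\ell}} .
\end{equation}
This holds even if the classifier knows $\hat M$ and is told the law of its second argument.
\end{theorem}

To recover \cite[Theorem 1]{Z}, take $\rho=R-\eps/2$ and then $\delta$ so small that $H_\delta<\eps/2$ and $\Delta^*(\rho)>\Delta$.

\paragraph{Proof of Theorem 1:}
As in \cite{WZ,Z}, we add noise to the words of many different codes and then count. Our codes are random sliding-block codes.

\medskip\noindent{\bf Construction of the sources.}
Choose $\rho<\rho_1<\rho_2<R-H_\delta$ with $\Delta<\Delta^*(\rho_2)$. Choose an integer $b\ge2$ with $(b\rho_2-1)/(b+1)>\rho_1$, and put $m=\lfloor(b\rho_2-1)\ell\rfloor$.

Let $U$ be the stationary binary renewal process in which the gaps between successive ones are independent and uniform on $\{b,b+1\}$. Let $W$ be i.i.d.\ with law $w$, independent of $U$. For $F:\{0,1\}^m\to\bfA$, let $P_F$ be the law of the stationary ergodic process
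\[
X_t=V_t+W_t,\qquad V_t=F(U_{t-m+1}^t).
\]

We need two facts about $U$. First, $U_1^n$ is determined by the position of the first one after time $0$ and by the next $\lceil n/b\rceil$ gaps. It therefore takes at most $c_0 2^{n/b}$ values, where $c_0=2(b+1)$. Since $(n+m)/b\le\rho_2n$ for $n\ge\ell$,
\begin{equation}\label{count}
V_1^n\text{ takes at most }c_02^{\rho_2n}\text{ values, for every }n\ge\ell .
\end{equation}
Second, a possible value $u$ of $U_1^m$ contains at least $\lfloor m/(b+1)\rfloor$ ones. It thus prescribes at least $m/(b+1)-2$ gaps that are independent of the past. Hence, for large $\ell$,
\begin{equation}\label{flat}
\Pr[U_1^m=u\mid U_{-\infty}^0]\le4\cdot2^{-m/(b+1)}\le2^{-\rho_1\ell}.
\end{equation}
For $j\ge1$, the past $U_{-\infty}^0$ and the equality $U_1^m=U_{1-j}^{m-j}$ together determine $U_1^m$. By (\ref{flat}), the $\ell$ windows $U_{t-m+1}^t$, $1\le t\le\ell$, are therefore distinct with probability at least $1-\ell^22^{-\rho_1\ell}$.

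\medskip\noindent{\bf Every $P_F$ belongs to $M$.}
Property A holds conditionally on $U$ and $(W_j)_{j\neq0}$, and hence holds as stated.

The time elapsed since the last one of $U$ is an irreducible aperiodic Markov chain on $\{0,\dots,b\}$. From some lag $k_1=k_1(b,\beta)$ on, its transition probabilities are within a factor $\beta$ of the stationary probabilities. Now $X_{-\infty}^0$ is a function of $(U,W)_{-\infty}^0$, and $X_{k_0}^\infty$ is a function of $U_{k_0-m+1}^\infty$ and $W_{k_0}^\infty$. The Markov property gives B for $k_0\ge m+k_1$. When $\ell\ge k_1$, we may thus take $C=b\rho_2$.

Let $\eps_0=(R-H_\delta-\rho_2)/2$. By Hoeffding's inequality there is $c_1>0$ such that, with probability at least $1-e^{-c_1n}$, $W_1^n$ lies in the set of words of probability at least $2^{-(H_\delta+\eps_0)n}$. By (\ref{count}), $X_1^n$ then lies in a fixed set of at most $c_02^{(R-\eps_0)n}$ words. The probability in C is consequently at most $e^{-c_1n}+c_02^{-\eps_0n}$. For large $\ell$ this is below $\min(\alpha,1/n)$ for all $n\ge\ell$.

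\medskip\noindent{\bf Construction of $\hat M$.}
Let $\tau$ correspond to $\rho_2$ in (\ref{Drho}). Choose $s\in(0,1)$ such that the probability vector $w'$ proportional to $(w_a^s)_a$ has $w'_0=1-\tau$. Then
\[
\Gamma:=-\sum_aw'_a\log w_a=H_\delta+\Delta^*(\rho_2),\qquad
\log\sum_aw_a^s=h(\tau)-s\Gamma=\log A-\rho_2-s\Gamma .
\]
Fix $F$, and let $Y$ be uniform on $\bfA^\ell$. Subadditivity and concavity of $t\mapsto t^s$, together with (\ref{count}), give
\[
\E\,P_F^\ell(Y)^s\le\sum_v\Pr[V_1^\ell=v]^s\Big(\frac1A\sum_aw_a^s\Big)^\ell\le c_0\,2^{-s(\rho_2+\Gamma)\ell}.
\]
By Jensen's inequality, $\E[-\ell^{-1}\log P_F^\ell(Y)]\ge\rho_2+\Gamma-o(1)$, uniformly in $F$.

Now choose the values of $F':\{0,1\}^m\to\bfA$ independently and uniformly, and let
\[
\chi(F')=\sum_yP_{F'}^\ell(y)\Big(-\frac1\ell\log P_F^\ell(y)\Big).
\]
The expression in parentheses lies in $[0,\log(1/\delta)]$. Given a value of $U$ with $\ell$ distinct windows, the block produced by the random $F'$ is uniform. Hence $\E\chi(F')\ge\rho_2+\Gamma-o(1)$.

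Changing the single value $F'(u)$ affects the block only when some window equals $u$. It therefore changes $\chi$ by at most $c_u=\ell\Pr[U_1^m=u]\log(1/\delta)$. By (\ref{flat}),
\[
\sum_uc_u^2\le\ell^22^{-\rho_1\ell}\log^2(1/\delta).
\]
McDiarmid's inequality \cite{McD} states that $\Pr[\chi\le\E\chi-t]\le\exp(-2t^2/\sum_uc_u^2)$. By (\ref{count}), the entropy of $P_{F'}^\ell$ is at most $(\rho_2+H_\delta)\ell+\log c_0$, so that
$D_\ell(P_{F'}\|P_F)\ge\chi(F')-\rho_2-H_\delta-o(1)$. Since $\Gamma-H_\delta>\Delta$, there is $c_2>0$ such that, for large $\ell$ and every $F$,
\[
\Pr[D_\ell(P_{F'}\|P_F)<\Delta]\le\exp(-c_22^{\rho_1\ell}/\ell^2).
\]
Draw $\lceil2^{2^{\rho\ell}}\rceil$ functions independently. As $\rho<\rho_1$, a union bound over ordered pairs shows that their sources are $\Delta$-separated with positive probability. Let $\hat M$ be such a family.

\medskip\noindent{\bf Counting.}
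The law of $(\bY_j)_j$ in (\ref{err}) does not depend on $i$. Given $(\bY_j)_j$ and a value of $\bX$, all the answers are fixed, even when the classifier is told $j$. They are all correct for at most one $i$. The probabilities of success, summed over $i$, are therefore at most $A^N$. This proves (\ref{conv}). \qed

\bigskip
The direct part needs five lemmas. The first four bound the number of essentially different block laws in $M$.

Lemma 1 replaces a law by one whose conditional probabilities vary slowly. It adapts the regularization of Lasry and Lions \cite{LL}. We use a Gaussian integral in place of their sup-convolution, because this preserves the exact value of $\delta$.

\begin{lemma}
For every $\gamma>0$ there is $\Lambda=\Lambda(A,\delta,\gamma)$ such that the following holds for all $n$ and $P\in\cP_n$. There is $\tilde P\in\cP_n$ with $\KL(P\|\tilde P)\le\gamma n$ whose conditional laws $q_i(x)=\tilde P(X_i=\cdot\mid x_{-i})$ satisfy
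\begin{equation}\label{smooth}
\sum_{i=1}^n\KL\big(q_i(x)\|q_i(y)\big)\le\Lambda\,d(x,y)\qquad\text{for all }x,y\in\bfA^n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=\min\{1/(64\kappa),\gamma/(32A^2\kappa)\}$. For $u\in\mathbb R^n$, let $[u]\in\bfA^n$ have coordinates $\lfloor u_i+1/2\rfloor$ modulo $A$. Let $Z$ be a standard Gaussian vector. Let $\xi$ have independent coordinates, each equal to $0$ with probability $1-\eta$ and otherwise uniform on $(0,A)$. With $\|\cdot\|$ the Euclidean norm, define
\begin{align*}
g_0(u)&=\ln P([u]),&
g_1(u)&=\inf_{z\in\mathbb R^n}\Big\{g_0(u+z)+\frac{\|z\|^2}{4\eta}\Big\},\\
g_2(u)&=\ln\E\,e^{g_1(u+\sqrt\eta Z)},&
g_3(u)&=\E\,g_2(u+\xi).
\end{align*}
All four functions are bounded and have period $A$ in each coordinate. Let $\tilde P(x)$ be proportional to $e^{g_3(x)}$ on $\bfA^n$.

\smallskip\noindent{\it Positive transitions.}
Let $\mathbf e_i$ be the $i$-th unit vector. The function $g=g_0$ satisfies
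\[
\sum_{a=0}^{A-1}e^{g(u+a\mathbf e_i)}\le\delta^{-1}e^{g(u)}\qquad\text{for all }u,i.
\]
This property survives translations, the addition of constants and pointwise infima, so it holds for $g_1$. It is linear in $e^g$, so it holds for $g_2$. Dividing by $e^{g(u)}$ and applying Jensen's inequality gives it for $g_3$. Hence $\tilde P\in\cP_n$.

\smallskip\noindent{\it Divergence.}
Let $x\in\bfA^n$. The words $[x+u]$ and $x$ can differ only where $|u_i|\ge1/2$. Thus $|g_0(x+u)-g_0(x)|\le4\kappa\|u\|^2$. Using $g_1\le g_0$, $\|u+z\|^2\le2\|u\|^2+2\|z\|^2$ and $1/(4\eta)\ge8\kappa$, we obtain
\[
|g_1(x+u)-g_0(x)|\le8\kappa\|u\|^2 .
\]
For $0\le s\le1/4$ we have $\ln\E e^{s\|Z\|^2}\le2sn$ and $\ln\E e^{-s\|Z\|^2}\ge-sn$. Taking $s=16\kappa\eta$ gives
\[
|g_2(x+u)-g_0(x)|\le16\kappa\|u\|^2+32\kappa\eta n .
\]
As $\E\|\xi\|^2=\eta A^2n/3$, it follows that $|g_3(x)-\ln P(x)|\le16A^2\kappa\eta n\le\gamma n/2$. After normalization, $\ln(P/\tilde P)\le\gamma n$ everywhere.

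\smallskip\noindent{\it Slow variation.}
The function $g_2$ is smooth, and $g_2(u)+\|u\|^2/(2\eta)$ is convex, being the logarithm of a Laplace transform. The function $\varphi(v)=g_1(v)-\|v\|^2/(4\eta)$ is an infimum of affine functions, hence concave. Moreover,
\[
g_2(u)-\frac{\|u\|^2}{2\eta}=\text{const}+\ln\int\exp\Big(\varphi(v)-\frac{\|v-2u\|^2}{4\eta}\Big)dv .
\]
This is concave by Pr\'ekopa's theorem \cite{Pr}, according to which marginals of log-concave functions are log-concave. So the Hessian of $g_2$ has operator norm at most $1/\eta$.

By periodicity, the event $\xi_i\ne0$ contributes nothing to $g_3(x+a\mathbf e_i)-g_3(x)$. On the event $\xi_i=0$, we write the difference as an integral of $\partial_ig_2$ over an interval of length $a$. Since $\xi_i$ has density $\eta/A$ on $(0,A)$, we get, for $a\in\bfA$,
\[
g_3(x+a\mathbf e_i)-g_3(x)=\frac{(1-\eta)A}{\eta}\,\E\big[\partial_ig_2(x+\xi)\,\mathbf 1\{0<\xi_i<a\}\big].
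\]
Put $t_i=(A/\eta)\,\E|\partial_ig_2(x+\xi)-\partial_ig_2(y+\xi)|$. The Hessian bound gives
\[
\sum_it_i^2\le A^2\eta^{-4}\|x-y\|^2\le A^4\eta^{-4}d(x,y).
\]
If $x_i=y_i$, then $q_i(y)$ is proportional to $q_i(x)e^\psi$ for a function $\psi$ on $\bfA$ with $|\psi|\le t_i$. Hoeffding's lemma then gives $\KL(q_i(x)\|q_i(y))\le t_i^2/2$. Each of the other $d(x,y)$ coordinates contributes at most $\kappa$. Thus (\ref{smooth}) holds with $\Lambda=A^4\eta^{-4}+\kappa$.
\end{proof}

From now on $U$ is uniform on the torus $(\mathbb R/\mathbb Z)^n$, and $Z$ is an independent standard Gaussian vector. Call a law on $\bfA^n$ {\it $(\theta,\omega)$-stable} if it is the law of $F(U)$ for a measurable map $F$ with
\begin{equation}\label{stable}
\E\,d\big(F(U),F(U+\theta Z)\big)\le\omega n .
\end{equation}
The next lemma builds the channel, as one sweep of a Gibbs sampler that works with slightly outdated information. Bounding the motion of a Markov chain by the divergence it dissipates is a familiar device; see, for example, \cite{LMRRW}.

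\begin{lemma}
For all $\gamma,\omega>0$ there is $\theta=\theta(A,\delta,\gamma,\omega)>0$ such that, for all $n$ and $P\in\cP_n$, there are laws $K_x$, $x\in\bfA^n$, with these properties:
\begin{itemize}
\item[(i)] $\bar d\big(P,\sum_xP(x)K_x\big)\le2\sqrt\gamma$;
\item[(ii)] $K_x\{y:K_x(y)>2^{-(H_\delta-\eps)n}\}\le\log^2(1/\delta)/(\eps^2n)$ for all $x$ and all $\eps>0$;
\item[(iii)] every $K_x$ is $(\theta,\omega)$-stable.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\tilde P$, $q_i$ and $\Lambda$ from Lemma 1. Choose an integer $B$ with $2\sqrt{\kappa\Lambda/B}\le\gamma$. Let $m=\lceil n/B\rceil$, and for $1\le t\le n$ let $t^*=m\lfloor(t-1)/m\rfloor$. The times with a common value of $t^*$ form a {\it stage}. There are at most $B$ stages.

Given a permutation $\sigma$ of the coordinates and a word $Y^0$, obtain $Y^t$ from $Y^{t-1}$ by redrawing coordinate $\sigma(t)$ according to $q_{\sigma(t)}(Y^{t^*})$. Let $K_x$ be the law of $Y^n$ when $Y^0=x$.

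\smallskip\noindent{\it Choice of $\sigma$.}
Let $Y^0$ have law $P$, and put
\[
r_t(\sigma)=\E\,\KL\big(q_{\sigma(t)}(Y^{t^*})\,\|\,q_{\sigma(t)}(Y^{t-1})\big).
\]
Suppose that $\sigma$ is uniformly random. Given the first $t-1$ steps, $\sigma(t)$ is uniform on $n-t+1$ coordinates, and $d(Y^{t^*},Y^{t-1})\le n/B$. By (\ref{smooth}), the average of $r_t(\sigma)$ is at most
\[
\min\Big\{\kappa,\frac{\Lambda n}{B(n-t+1)}\Big\}\le\sqrt{\frac{\kappa\Lambda n}{B(n-t+1)}} .
\]
The sum of these bounds is at most $2n\sqrt{\kappa\Lambda/B}$. We fix $\sigma$ with $\sum_tr_t\le\gamma n$.

\smallskip\noindent{\it Proof of (i).}
Let $\mu_t$ be the law of $Y^t$. Let $i=\sigma(t)$, and let $\nu_t$ be the law obtained from $\mu_{t-1}$ by redrawing coordinate $i$ according to $q_i(Y^{t-1})$. The laws $\mu_{t-1}$, $\mu_t$ and $\nu_t$ have the same marginal off coordinate $i$. The chain rule therefore gives
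\[
\KL(\mu\|\tilde P)=\KL(\mu\|\nu_t)+\KL(\nu_t\|\tilde P)\qquad\text{for }\mu=\mu_{t-1}\text{ and for }\mu=\mu_t .
\]
The conditional law of $Y_i^t$ given $Y_{-i}^t=Y_{-i}^{t-1}$ is $\E[q_i(Y^{t^*})\mid Y_{-i}^{t-1}]$. By convexity, $\KL(\mu_t\|\nu_t)\le r_t$. Subtracting the two identities and summing over $t$ yields
\[
\sum_t\KL(\mu_{t-1}\|\nu_t)\le\KL(P\|\tilde P)+\sum_tr_t\le2\gamma n .
\]
Two laws with the same marginal off one coordinate satisfy $\bar d\le\TV/n$, as is seen by coupling their conditional laws at that coordinate. The inequalities of Pinsker and Cauchy--Schwarz now give
\[
\bar d(P,\mu_n)\le\frac1n\sum_t\Big(\sqrt{\KL(\mu_{t-1}\|\nu_t)/2}+\sqrt{r_t/2}\Big)\le2\sqrt\gamma .
\]

\smallskip\noindent{\it Proof of (ii).}
Each coordinate is redrawn once, so $x$ and $Y^n$ determine the whole path. Thus $-\log K_x(Y^n)$ is the sum, over the $n$ steps, of minus the logarithm of the probability of the letter drawn. Each term lies in $[0,\log(1/\delta)]$. Its conditional mean given the earlier steps is at least $H_\delta$, because $\tilde P\in\cP_n$. Subtract the conditional means and apply Chebyshev's inequality to the resulting martingale.

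\smallskip\noindent{\it Proof of (iii).}
For a law $q$ on $\bfA$, cut the circle $[0,1)$ into consecutive arcs of lengths $q(0),\dots,q(A-1)$. Let $\Psi(q,u)$ be the index of the arc containing $u$. Redraw coordinate $i=\sigma(t)$ as $\Psi(q_i(Y^{t^*}),U_i)$. This represents $K_x$ as the law of $F(U)$ for a map $F$.

Changing $q$ to $q'$ moves each endpoint by at most $\TV(q,q')$. A displacement by $\theta Z_i$ carries $U_i$ across a given endpoint with probability at most $\theta$. Hence
\[
\Pr[\Psi(q,U_i)\ne\Psi(q',U_i+\theta Z_i)]\le A\sqrt{\KL(q\|q')}+A\theta .
\]
Run the sweep from $x$ twice, with inputs $U$ and $U+\theta Z$. Let $a_jn$ be the expected Hamming distance between the runs after $j$ stages. The pairs $(U_i,Z_i)$ used in a stage are independent of the two words at its start. By (\ref{smooth}) and Cauchy--Schwarz,
\[
a_0=0,\qquad a_j\le a_{j-1}+A\sqrt{\Lambda a_{j-1}}+A\theta .
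\]
Iterating at most $B$ times gives a bound that depends only on $A,\Lambda,B,\theta$ and tends to zero with $\theta$. Choose $\theta$ so that this bound is at most $\omega$.
\end{proof}

Stable laws are few. The reason is the standard low-frequency approximation of noise-stable functions \cite{KOS}; compare the metric entropy bounds for Lipschitz functions in \cite{BK}.

\begin{lemma}
There is $c=c(A,\theta,\omega)$ such that, for each $n\ge2$, some set of at most $2^{n^c}$ laws on $\bfA^n$ comes within $\bar d$-distance $9\omega$ of every $(\theta,\omega)$-stable law.
\end{lemma}

\begin{proof}
To a map $F$ satisfying (\ref{stable}) attach $\Phi_F=n^{-1/2}(\mathbf 1\{F_i=a\})_{i,a}$. This is a unit vector in the $L^2$ space of $\mathbb R^{An}$-valued functions on the torus, and
\[
\|\Phi_F-\Phi_{F'}\|_2^2=\frac2n\,\E\,d(F(U),F'(U)).
\]
By (\ref{stable}) and Parseval's identity,
\[
2\omega\ge2\sum_{k\in\mathbb Z^n}\big(1-e^{-2\pi^2\theta^2\|k\|^2}\big)\|\hat\Phi_F(k)\|^2\ge\sum_{\|k\|>1/\theta}\|\hat\Phi_F(k)\|^2 .
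\]
So $\Phi_F$ is within $\sqrt{2\omega}$ of its projection on the frequencies $\|k\|\le1/\theta$. Such an integer vector has $\sum_i|k_i|\le\theta^{-2}$. The projections thus lie in the unit ball of a real space of dimension $p\le An(2n+1)^{\theta^{-2}}$.

Take a maximal set of these maps whose projections are more than $\sqrt{2\omega}$ apart. By comparison of volumes it has at most $(1+2/\sqrt{2\omega})^p$ members. For every $F$, some member $F'$ has $\|\Phi_F-\Phi_{F'}\|_2\le3\sqrt{2\omega}$. The coupling $(F(U),F'(U))$ shows that their laws are within $9\omega$.
\end{proof}

We now keep only a few rows of the channel, by the random selection used in resolvability \cite{HV}.

\begin{lemma}
Let $R>H_\delta$ and $\alpha,\eps>0$. For all large $n$ there is a set $\cN$ of laws on $\bfA^n$ with
\[
\log|\cN|\le2^{(R-H_\delta+\eps)n}
\]
that comes within $\bar d$-distance $\alpha+\eps$ of every $P\in\cP_n$ with $P\{x:P(x)\le2^{-nR}\}\le\alpha$.
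\end{lemma}

\begin{proof}
Put $\eps_1=\eps/5$, and choose $0<\zeta<1/2$ with $h(\zeta)\le\eps_1$. Apply Lemma 2 with $2\sqrt\gamma=\zeta\eps_1$ and $\omega=\eps_1/9$, and let $\mu=\sum_xP(x)K_x$.

At most $2^{nR}$ words have $P(x)>2^{-nR}$. Let $T$ be the set of words within Hamming distance $\zeta n$ of one of them. Then $|T|\le2^{(R+\eps_1)n}$. By (i) and Markov's inequality, $\mu(T)\ge1-\alpha-\eps_1$. Define
\[
K'_x(y)=K_x(y)\,\mathbf 1\{y\in T,\ K_x(y)\le2^{-(H_\delta-\eps_1)n}\},\qquad\mu'=\sum_xP(x)K'_x .
\]
By (ii), the total mass of $\mu'$ is at least $1-\alpha-2\eps_1$ for large $n$.

Draw $x_1,\dots,x_J$ independently from $P$, where $J=\lceil2^{(R-H_\delta+3\eps_1)n}\rceil$. Bounding each variance by a second moment, and then using Cauchy--Schwarz, we get
\[
\E\sum_y\Big|\frac1J\sum_jK'_{x_j}(y)-\mu'(y)\Big|
\le\sum_{y\in T}\sqrt{\frac{2^{-(H_\delta-\eps_1)n}\mu'(y)}J}
\le2^{-\eps_1n/2}.
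\]
Restoring the discarded mass, we find that for large $n$ some choice of the $x_j$ has
\[
\TV\Big(\frac1J\sum_jK_{x_j},\,\mu\Big)\le\alpha+3\eps_1 .
\]
Replace each $K_{x_j}$ by a law within $\eps_1$ of it from the set in Lemma 3. The resulting mixture is within $\alpha+5\eps_1$ of $P$.

The set in Lemma 3 does not depend on $P$. Let $\cN$ consist of all equally weighted mixtures of $J$ of its members, repetitions allowed. Then $\log|\cN|\le n^cJ\le2^{(R-H_\delta+\eps)n}$ for large $n$.
\end{proof}

The last lemma deals with dependence between blocks. As in \cite{Z}, we separate the blocks by guard spaces of $k_0$ letters. A classical variance-doubling argument lets us treat every $\beta$, not only $\beta$ near one.

Given $r>0$, let $k\ge0$ be the least integer with $\beta(1-\frac1{2\beta})^{k/2}\le r/2$. Put
\[
t=\Big\lfloor\frac{N}{2^k(\ell+k_0)}\Big\rfloor ,
\]
and suppose $t\ge1$. Let $\mu_{\bX}$ be the empirical law of the blocks $X_{j(\ell+k_0)+1}^{j(\ell+k_0)+\ell}$, $0\le j<2^kt$.

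\begin{lemma}
If $\bX$ is drawn from $P\in M$ and $\phi:\bfA^\ell\to[0,1]$, then
\[
\Pr\big[|\mu_{\bX}\phi-P^\ell\phi|>r\big]\le2e^{-tr^2/2}.
\]
\end{lemma}

\begin{proof}
Let $S$ and $S'$ be the averages of $\phi-P^\ell\phi$ over two successive groups of $2^j$ blocks, and let $v_j=\E S^2$. The lower bound in B gives $\E(S-S')^2\ge2v_j/\beta$. Hence
\[
v_{j+1}=v_j-\tfrac14\E(S-S')^2\le\Big(1-\frac1{2\beta}\Big)v_j ,
\]
and so $\beta\sqrt{v_k}\le r/2$.

Let $S_1,\dots,S_t$ be the averages of $\phi-P^\ell\phi$ over successive groups of $2^k$ blocks. The upper bound in B gives
\[
|\E[S_j\mid S_1,\dots,S_{j-1}]|\le\beta\,\E|S_j|\le r/2 .
\]
Each $S_j$ ranges over an interval of length one. The Azuma--Hoeffding inequality, with deviation $tr/2$, completes the proof.
\end{proof}

\paragraph{A Minimum-Distance (MD) Universal Classifier}\mbox{}

\smallskip\noindent
Given $\Delta,\eps>0$, put $r=\Delta/(50L)$ and assume $\alpha\le r/2$. Apply Lemma 4 with $n=\ell$ and with $\min(\eps,r)/2$ in place of $\eps$. We obtain a set $\cN$ that comes within $r$ of $P^\ell$ for every $P\in M$, and
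\begin{equation}\label{net}
\log|\cN|\le2^{(R-H_\delta+\eps/2)\ell}.
\end{equation}
For each ordered pair $\mu,\nu\in\cN$, fix a test function that attains $\bar d(\mu,\nu)$. Let $\mathcal F$ be the set of these functions, and write $\|\mu-\nu\|_{\mathcal F}=\max_{\phi\in\mathcal F}|\mu\phi-\nu\phi|$. This seminorm never exceeds $\bar d$, and it equals $\bar d$ on $\cN$.

In the manner of Yatracos \cite{Y}, let $\hat P_{\bX}$ minimize $\|\mu-\mu_{\bX}\|_{\mathcal F}$ over $\mu\in\cN$. The classifier is
\[
f_{c,MD}(\bX,\bY)=1\quad\text{if and only if}\quad\bar d(\hat P_{\bX},\hat P_{\bY})>10r .
\]

\begin{theorem}
Let $R>H_\delta$, $\Delta,\eps>0$, $\beta>1$ and $0<\alpha\le\Delta/(100L)$. There are $c>0$ and $\ell_0$ such that, for all $\ell\ge\ell_0$, all $k_0$ and all
\[
N\ge(\ell+k_0)\,2^{(R-H_\delta+\eps)\ell},
\]
every $\Delta$-separated family $\hat M\subset M$ satisfies
\[
\lambda_N(\hat M,f_{c,MD})\le2^{-cN/(\ell+k_0)} .
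\]
The same bound holds for the probability of a wrong answer on any single pair $P,Q\in M$ with $P=Q$ or $D_\ell(Q\|P)\ge\Delta$.
\end{theorem}

\paragraph{Proof of Theorem 2:}
Let $P,Q\in M$. By (\ref{lip}), $\log(Q^\ell/P^\ell)$ is $2L$-Lipschitz in the Hamming distance. As in \cite{PW}, comparing its means under $Q^\ell$ and $P^\ell$ gives
\[
D_\ell(Q\|P)+D_\ell(P\|Q)\le2L\,\bar d(P^\ell,Q^\ell).
\]
Thus $D_\ell(Q\|P)\ge\Delta$ implies $\bar d(P^\ell,Q^\ell)\ge25r$. In particular, no point of $\cN$ is within $r$ of two members of $\hat M$, and so $|\hat M|\le|\cN|$.

Call a sequence $\bX$ drawn from $P$ {\it good} if $\|\mu_{\bX}-P^\ell\|_{\mathcal F}\le r$. Let $\mu\in\cN$ be within $r$ of $P^\ell$. For good $\bX$,
\[
\bar d(\hat P_{\bX},\mu)=\|\hat P_{\bX}-\mu\|_{\mathcal F}\le2\|\mu-\mu_{\bX}\|_{\mathcal F}\le4r,
\]
and therefore $\bar d(\hat P_{\bX},P^\ell)\le5r$. For two good sequences, the distance between the estimates is thus at most $10r$ if $P=Q$, and at least $15r$ if $D_\ell(Q\|P)\ge\Delta$. In both cases the answer is correct.

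By Lemma 5, a sequence fails to be good with probability at most $2|\cN|^2e^{-tr^2/2}$. At most $|\cN|+1$ sequences are involved, so the error is at most $4|\cN|^3e^{-tr^2/2}$. Here $t\ge2^{-k-1}N/(\ell+k_0)$, with $k$ depending only on $\beta$ and $r$. By (\ref{net}), $\log|\cN|\le2^{-\eps\ell/2}N/(\ell+k_0)$. The bound follows for large $\ell$. \qed

\paragraph{The Exact Threshold}\mbox{}

\smallskip\noindent
Let $\lambda_N^*=\min_{f_c}\sup_{\hat M}\lambda_N(\hat M,f_c)$, where $\hat M$ ranges over the $\Delta$-separated families in $M$. We also consider a finite-memory version of the problem, in the spirit of \cite{WZ}. Let $K^*$ be the least number of bits in which each $P\in M$ can be recorded so that, given the record and any law $Q\in M$, one can tell $Q=P$ from $D_\ell(Q\|P)\ge\Delta$ without error.

\begin{theorem}
Fix $H_\delta<R<\log A$, $0<\Delta\le\Delta^*(R-H_\delta)$, $\beta>1$ and $0<\alpha\le\Delta/(100L)$. Let $\ell\to\infty$ with $k_0/\ell\to\infty$ and $\log k_0=o(\ell)$. Put $N_0=2^{(R-H_\delta)\ell}$. Then, for every $0<\eps<1$,
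\[
\lambda_N^*\to1\quad\text{if }N\le N_0^{1-\eps},\qquad\qquad
\lambda_N^*\to0\quad\text{if }N\ge N_0^{1+\eps},
\]
in both cases doubly exponentially fast in $\ell$. Moreover, $K^*=N_0^{1+o(1)}$.
\end{theorem}

\paragraph{Proof of Theorem 3:}
Since $\Delta^*$ is strictly decreasing, Theorem 1 applies to every $0<\rho<R-H_\delta$. Taking $\rho>(1-\eps)(R-H_\delta)$ gives the first limit. The second follows from Theorem 2, because $\ell+k_0=2^{o(\ell)}$.

The members of a separated family need distinct records, so $K^*\ge2^{\rho\ell}$ for each such $\rho$ and large $\ell$. Conversely, record a point $\mu\in\cN$ within $r$ of $P^\ell$, and answer ``equal'' exactly when $\bar d(\mu,Q^\ell)\le r$. This answer is correct and uses $\lceil\log|\cN|\rceil$ bits, and $\eps$ in (\ref{net}) is arbitrary. \qed

\medskip
The memory in Theorem 1 cannot be of smaller order than $\ell$.

\begin{proposition}
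Fix $\beta$ and $\Delta$, and let $k_0=o(\ell)$. Then $\lambda^*_N\to0$ for some $N=2^{o(\ell)}$, whatever $R$ and $\alpha$ are.
\end{proposition}

\begin{proof}
Let $n=\lceil\sqrt{k_0\ell}\,\rceil=o(\ell)$. An $\ell$-block $x$ contains $p=\lfloor\ell/(n+k_0)\rfloor$ segments $x^{(1)},\dots,x^{(p)}$ of length $n$, separated by $k_0$ letters. Both $p$ and $\ell-pn$ are $o(\ell)$. For $P,Q\in M$, properties A and B give
\[
Q^\ell(x)\le\beta^p\prod_jQ^n(x^{(j)}),\qquad
P^\ell(x)\ge\delta^{\ell-pn}\beta^{-p}\prod_jP^n(x^{(j)}).
\]
Hence $D_\ell(Q\|P)\le D_n(Q\|P)+o(1)$, uniformly over $M$. For large $\ell$, every $\Delta$-separated family is therefore $\Delta/2$-separated at block length $n$.

Every source satisfies C from length $n$ on, with rate $1+\log A$ and with $2^{-n}$ in place of $\alpha$. Theorem 2, applied at block length $n$ with this rate and with criterion $\Delta/2$, shows that $N=(n+k_0)(4A)^n=2^{o(\ell)}$ suffices.
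\end{proof}

Positive transitions thus shorten the required test sequences by the factor $2^{H_\delta\ell}$, and in the range of Theorem 3 no classifier gains a larger exponent. Three questions are left open. For $\Delta>\Delta^*(R-H_\delta)$, the bounds of Theorems 1 and 2 do not meet. The exact exponent for a single pair of sources at constant error is not determined. Finally, the MD classifier uses an exhaustive search, and we do not know whether $N_0$ can be attained in time polynomial in $N$.

\end{document}
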